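\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Pbdd}[1]{\mathcal{P}^{\mathsf{Bdd}}_{#1}}
\newcommand{\comp}{m^\star}
\newcommand{\appr}{\mathcal{E}^\star}

\title{A short proof of the optimal rates of approximation\\ by finite Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Wu and Yang determined how many components are needed to approximate a Gaussian location mixture whose mixing distribution is compactly supported or, in a range of parameters, sub-Weibull. We give a short, self-contained proof of their two main theorems. The upper bound is a streamlined form of local moment matching. The lower bound, originally proved with moment matrices and orthogonal polynomials, follows in all regimes from one rational test function, the mean value property and Jensen's inequality. The same argument closes the remaining gap for sub-Weibull families. It also removes the restriction on the scale parameter once the target error is below a constant.
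\end{abstract}

\tableofcontents

\section{Introduction}
A Gaussian location mixture is the law of a random signal observed in independent Gaussian noise. If the signal has distribution $P$, called the \emph{mixing distribution}, and the noise has the standard normal density $\phi$, then the mixture has density
\[
f_P(x)=\int\phi(x-\theta)\,dP(\theta).
\]
We ask how well $f_P$ can be reproduced by a mixing distribution from $\calP_m$, the set of distributions on $\mathbb R$ with at most $m$ atoms. For a loss $d$, the least error with $m$ atoms and the least number of atoms for error $\epsilon$ are
\[
\appr(m,P,d)\triangleq\inf_{Q\in\calP_m}d(f_Q,f_P),\qquad
\comp(\epsilon,P,d)\triangleq\min\{m\ge1:\exists Q\in\calP_m,\ d(f_Q,f_P)\le\epsilon\}.
\]
Their suprema over a family $\calP$ are written $\appr(m,\calP,d)$ and $\comp(\epsilon,\calP,d)$.

These quantities govern the capacity lost by using a finite constellation on a Gaussian channel \cite{WV10}. They also underlie the entropy bounds used in mixture density estimation \cite{GV01,Zha09}. Their orders were found by Ma, Wu and Yang \cite{MWY25}, and the purpose of this paper is to prove those results more simply.

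\subsection{Main results}
We work with the same losses as \cite{MWY25}. They include squared total variation, squared Hellinger distance, and the Kullback--Leibler and $\chi^2$ divergences.

\begin{assumption}\label{as:d}
For some constants $c,c'>0$ and all densities $f,g$,
\[
c\,\TV^2(f,g)\le d(f,g)\le c'\chi^2(f\|g).
\]
\end{assumption}

This assumption is in force throughout. We always take $\epsilon\in(0,\frac12]$ and write
\[
L\triangleq\log\frac1\epsilon,\qquad
R(\epsilon,M)\triangleq\frac{L}{\log(1+\sqrt L/M)}\vee1,\qquad
\epsilon_0\triangleq\Big(4+\frac{2}{\sqrt c}\Big)^{-8}.
\]
The first theorem concerns the family $\Pbdd M$ of all distributions on $[-M,M]$, where $M>0$.

\begin{theorem}\label{thm:bdd}
If $M\le\epsilon^{-1/2}$ or $\epsilon\le\epsilon_0$, then
\[
\comp(\epsilon,\Pbdd M,d)\asymp R(\epsilon,M)
=\frac{\log\frac1\epsilon}{\log\Big(1+\frac1M\sqrt{\log\frac1\epsilon}\Big)}\vee1 .
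\]
\end{theorem}

This contains \cite[Theorem 1]{MWY25}, which assumes $M\le\epsilon^{-c_1}$ with $c_1<\frac12$. Some hypothesis is needed for large $\epsilon$: when $d=\frac14\TV^2$ and $\epsilon=\frac12$, one atom suffices for every $M$.

The second theorem concerns the sub-Weibull family
\[
\calP_\alpha(\beta)\triangleq\Big\{P:\int e^{(|\theta|/\beta)^\alpha}dP(\theta)\le2\Big\},\qquad\alpha,\beta>0.
\]
Equivalently, the Orlicz norm associated with $\psi(x)=e^{x^\alpha}-1$ is at most $\beta$.

\begin{theorem}\label{thm:tail}
If $\beta\le\epsilon^{-1/2}$ or $\epsilon\le\epsilon_0$, then
\[
\comp(\epsilon,\calP_\alpha(\beta),d)\asymp_\alpha R(\epsilon,\beta L^{1/\alpha})
=\frac{\log\frac1\epsilon}{\log\Big(1+\frac1\beta\big(\log\frac1\epsilon\big)^{\frac{\alpha-2}{2\alpha}}\Big)}\vee1 .
\]
\end{theorem}

For $\beta\le\epsilon^{-c_1}$, \cite[Theorem 2]{MWY25} gives this upper bound and the lower bound $\beta L^{\frac{2+\alpha}{2\alpha}}$. The two agree when $\beta\gtrsim L^{\frac{\alpha-2}{2\alpha}}$. Since $\log(1+u)\le u$, Theorem~\ref{thm:tail} implies that result, and it shows that the upper bound is tight for smaller $\beta$ too. For example, when $\alpha>2$ and $\beta=1$, the earlier bounds as $\epsilon\to0$ are $L^{1/2+1/\alpha}$ and $L/\log L$, and the second is the true order.

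The lower bounds are proved in two steps.
\begin{enumerate}
\item Adding imaginary Gaussian noise to an observation makes the total noise rotation invariant in $\mathbb C$. By the mean value property, $f_P$ then determines $\int T\,dP$ stably, up to an error $O(e^{-a^2/2})$, whenever $T$ is holomorphic and bounded by one on the strip $|\operatorname{Im}z|\le a$.
\item Such a $T$ can be chosen nonnegative on $\mathbb R$, zero at any $m$ given points, and with average at least $(1+a/M)^{-6m}$ over $[-M,M]$.
\end{enumerate}
Comparing the two estimates at $a=\sqrt L$ gives the formula for $R(\epsilon,M)$ directly.

\subsection{Comparison with previous results}
The converse in \cite{MWY25} uses low-rank approximation to reduce the problem to the least eigenvalue of a trigonometric moment matrix. For $m\lesssim M^2$, and for sub-Weibull families, this eigenvalue is bounded through a wrapped density. The range $m\gtrsim M^2$, which includes the case of fixed support, needs a separate and longer argument. Two are given in \cite[Appendix B]{MWY25}. One combines Hermite test functions, weighted Hankel matrices, coefficients of Legendre polynomials and a divergence comparison theorem from \cite{JPW23}. The other uses orthogonal polynomials on a circular arc.

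Lemma~\ref{lem:strip} and Proposition~\ref{prop:lb} replace all of these steps, with no division into regimes. They also avoid the prefactor polynomial in $1/m$ that leads to the hypothesis $M,\beta\le\epsilon^{-c_1}$. We do not optimize numerical constants. For wide uniform and Gaussian mixing distributions, the explicit constants in the exponents of \cite{MWY25} are better than ours.

Later work on the amplitude-constrained Gaussian channel develops the trigonometric moment method for wide supports. Wang, Barletta and Dytso \cite{WBD25} prove a lower bound of order $\exp(-Cm^2/M^2)$ for wrapped mixtures; see also \cite{BD26}. For fixed $M$, a bound of this form gives only $m\gtrsim\sqrt L$. Firdaus, Barletta and Dytso \cite{FBD26} localize the method, and also bound individual masses by deconvolving a squared sinc function.

Our upper bound has no new idea. Moment matching by Carath\'eodory's theorem is used in \cite{GV01}. Its local form is used in \cite{Zha09}, and together with truncation in \cite{MWY25}. The control of $\chi^2$ by moment differences is due to Wu and Yang \cite[Lemma 9]{WY20}. We prove what we need, with a single choice of parameters for all $M$.

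\subsection{Related work}
Both steps of the converse have antecedents in other subjects. Imaginary noise is a known way to estimate an entire function of a normal mean without bias \cite{Ste89,SND05}. Lemma~\ref{lem:strip} is a truncated version for functions on a strip, in which the estimator is bounded and the bias is small.

The second step is Sugihara's method for lower bounds on quadrature errors \cite{Sug97}; see \cite[Section 2.1]{GKT24} for an account. He takes a product of squared hyperbolic tangents vanishing at the nodes and applies Jensen's inequality. We use a rational factor in place of the hyperbolic tangent. Polynomial test functions vanishing at the atoms are also familiar in the theory of finite mixtures; see, e.g., \cite{NLRH26}. Our contribution is to join the two steps, which to our knowledge has not been done for mixture approximation.

\subsection{Organization}
Section~\ref{sec:prelim} lists the elementary facts we use. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds and are independent of each other. Section~\ref{sec:app} gives two further consequences. Appendix~\ref{app:main} assembles Theorems~\ref{thm:bdd} and~\ref{thm:tail}.

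\subsection{Notations}
Logarithms are natural and $x\vee y=\max\{x,y\}$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c$, $c'$ and any subscript. For measures, $P\ge\mu$ means that $P-\mu$ is nonnegative. We write $S_a\triangleq\{z\in\mathbb C:|\operatorname{Im}z|\le a\}$.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Divergences.}
For densities $f$ and $g$,
\[
\TV(f,g)=\frac12\int|f-g|,\qquad \chi^2(f\|g)=\int\frac{(f-g)^2}{g}=\int\frac{f^2}{g}-1.
\]
The $\chi^2$-divergence is jointly convex, because $(x,y)\mapsto x^2/y$ is convex for $y>0$.

\paragraph{Moment matching.}
By Carath\'eodory's theorem, the mean of a distribution on a compact set $\Gamma\subset\mathbb R^{n-1}$ is a convex combination of at most $n$ points of $\Gamma$. Apply this to the curve $(\theta,\dots,\theta^{n-1})$. It follows that every distribution on a compact interval shares its first $n-1$ moments with some member of $\calP_n$ on the same interval.

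\paragraph{The rate function.}
For $\lambda\ge1$ and $u>0$ we have $\log(1+u)\le\log(1+\lambda u)\le\lambda\log(1+u)$. Hence
\begin{equation}\label{eq:scale}
R(\epsilon^\lambda,M)\le\lambda R(\epsilon,M),\qquad R(\epsilon,\lambda M)\le\lambda R(\epsilon,M).
\end{equation}

\section{Achievability via moment matching}\label{sec:ub}
\subsection{Compactly supported distributions}
We first treat a short interval, and then cover $[-M,M]$ by such intervals.

\begin{lemma}\label{lem:local}
Let $0<\ell\le a$ and $n\ge1$. If $P$ is supported on a closed interval of length $\ell$, then some $Q\in\calP_n$ satisfies
\[
\chi^2(f_Q\|f_P)\le4e^{3a^2/2}(\ell/a)^{2n}.
\]
\end{lemma}
\begin{proof}
Translate so that $P$ has mean zero. The interval then lies in $[-\ell,\ell]$, and Jensen's inequality gives
\[
f_P(x)=\phi(x)\int e^{x\theta-\theta^2/2}dP(\theta)\ge e^{-a^2/2}\phi(x).
\]
Take $Q\in\calP_n$ on the same interval with the same first $n-1$ moments, and put $\nu=Q-P$. Since $\int\phi(x-s)\phi(x-t)/\phi(x)\,dx=e^{st}$,
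\[
e^{-a^2/2}\chi^2(f_Q\|f_P)\le\iint e^{st}\,d\nu(s)\,d\nu(t)
=\sum_{k\ge n}\frac{\big(\int\theta^k d\nu\big)^2}{k!}
\le4\sum_{k\ge n}\frac{\ell^{2k}}{k!}\le4\Big(\frac\ell a\Big)^{2n}e^{a^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ub-bdd}
For every $M>0$, we have $\comp(\epsilon,\Pbdd M,\chi^2)\le42R(\epsilon,M)$.
\end{theorem}
\begin{proof}
Let $P\in\Pbdd M$, and set
\[
a=\sqrt L,\qquad u=\frac aM,\qquad\ell=\frac a{2+u},\qquad n=\Big\lceil\frac{3L}{\log(2+u)}\Big\rceil.
\]
Partition $[-M,M]$ into $K=\lceil2M/\ell\rceil=\lceil2+4/u\rceil$ intervals $I_j$ of length at most $\ell$. Whenever $P(I_j)>0$, apply Lemma~\ref{lem:local} to $P(\cdot\mid I_j)$. This gives $Q_j\in\calP_n$ with $\chi^2$ error at most $4e^{3L/2-6L}=4\epsilon^{9/2}\le\epsilon$. By joint convexity, $Q=\sum_jP(I_j)Q_j$ satisfies $\chi^2(f_Q\|f_P)\le\epsilon$.

The number of atoms is at most $Kn$. If $u\ge1$, then $K\le6$ and $n\le4R(\epsilon,M)$. If $u<1$, then $K\le7/u\le7/\log(1+u)$, and $n\le6L$ because $L\ge\log2$.
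\end{proof}

\subsection{Distribution families under tail conditions}
\begin{theorem}\label{thm:ub-tail}
For all $\alpha,\beta>0$, we have $\comp(\epsilon,\calP_\alpha(\beta),\chi^2)\lesssim_\alpha R(\epsilon,\beta L^{1/\alpha})$.
\end{theorem}
\begin{proof}
Let $P\in\calP_\alpha(\beta)$ and $M=\beta(4L)^{1/\alpha}$. By Markov's inequality, $P$ has mass at most $2\epsilon^4\le\epsilon^3$ outside $[-M,M]$. Its conditional distribution $P'$ on $[-M,M]$ therefore satisfies $f_P\ge(1-\epsilon^3)f_{P'}$. Theorem~\ref{thm:ub-bdd} gives $Q$ with at most $42R(\epsilon^2,M)$ atoms and $\chi^2(f_Q\|f_{P'})\le\epsilon^2$. As $\epsilon\le\frac12$,
\[
1+\chi^2(f_Q\|f_P)=\int\frac{f_Q^2}{f_P}\le\frac{1+\epsilon^2}{1-\epsilon^3}\le1+\epsilon.
\]
Finally, $R(\epsilon^2,M)\le2\cdot4^{1/\alpha}R(\epsilon,\beta L^{1/\alpha})$ by \eqref{eq:scale}.
\end{proof}

\section{Converse via the mean value property}\label{sec:lb}
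\subsection{General framework}
The first step passes from the mixtures to the mixing distributions.

\begin{lemma}\label{lem:strip}
Let $a>0$. Suppose that $T$ is holomorphic on a neighborhood of $S_a$ and that $|T|\le1$ on $S_a$. Then, for all distributions $P,Q$ on $\mathbb R$,
\[
\Big|\int T\,dP-\int T\,dQ\Big|\le2\,\TV(f_P,f_Q)+4e^{-a^2/2}.
\]
\end{lemma}
\begin{proof}
Redefine $T$ to be zero outside $S_a$. Let $Z,Z'$ be independent standard normal variables, and set
\[
W=Z+iZ',\qquad g(x)=\E\,T(x+iZ').
\]
Given $|W|=r$, the variable $W$ is uniform on the circle of radius $r$. For real $\theta$ and $r\le a$, the mean value property says that $T(\theta+W)-T(\theta)$ has conditional mean zero. Hence
\[
\big|\E\,g(\theta+Z)-T(\theta)\big|=\big|\E[T(\theta+W)-T(\theta)]\big|\le2\,\mathbb P[|W|>a]=2e^{-a^2/2}.
\]
Integrating in $\theta$ gives $|\int gf_P-\int T\,dP|\le2e^{-a^2/2}$, and likewise for $Q$. Since $|g|\le1$, we also have $|\int g\,(f_P-f_Q)|\le2\,\TV(f_P,f_Q)$. The triangle inequality finishes the proof.
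\end{proof}

The second step applies the lemma to a function that vanishes at the atoms of $Q$.

\begin{proposition}\label{prop:lb}
Suppose that $P\ge w\,\Unif[-M,M]$ with $w,M>0$. Then, for all $Q\in\calP_m$ and $a>0$,
\begin{equation}\label{eq:lb}
w\Big(1+\frac aM\Big)^{-6m}\le2\,\TV(f_P,f_Q)+4e^{-a^2/2}.
\end{equation}
\end{proposition}
\begin{proof}
Let $Q$ be supported on the points $\theta_1,\dots,\theta_m$, which may lie anywhere on $\mathbb R$. Define
\[
T(z)=\prod_{j=1}^m\frac{(z-\theta_j)^2}{(z-\theta_j)^2+2a^2}.
\]
The poles $\theta_j\pm i\sqrt2a$ are outside $S_a$. For $z\in S_a$, the number $\zeta=(z-\theta_j)^2$ has real part at least $-a^2$, so $|\zeta|\le|\zeta+2a^2|$. Thus $|T|\le1$ on $S_a$. Also $\int T\,dQ=0$. By Lemma~\ref{lem:strip}, it suffices to show that $\int T\,dP\ge w(1+a/M)^{-6m}$.

Let $U\sim\Unif[-M,M]$. Since $T\ge0$ on $\mathbb R$, Jensen's inequality gives
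\[
\int T\,dP\ge w\,\E\,T(U)\ge w\exp\bigg(-\sum_{j=1}^m\E\log\Big(1+\frac{2a^2}{(U-\theta_j)^2}\Big)\bigg).
\]
The function $\log(1+2a^2/x^2)$ decreases in $|x|$, so the $j$th expectation is largest when $\theta_j=0$. With $u=a/M$, it is therefore at most
\[
\int_0^1\log\Big(1+\frac{2u^2}{s^2}\Big)ds
=\int_0^u\!\!\int_0^1\frac{4t}{s^2+2t^2}\,ds\,dt
\le\int_0^u\!\!\int_0^1\frac{6t}{(s+t)^2}\,ds\,dt
=6\log(1+u).
\]
The inequality holds because $3(s^2+2t^2)-2(s+t)^2=(s-2t)^2\ge0$. The last inner integral equals $6/(1+t)$.
\end{proof}

\subsection{Compactly supported distributions}
Taking $a=\sqrt L$ gives the converse. We state it for any distribution with a small uniform component, so that it covers the tail classes as well.

\begin{theorem}\label{thm:lb-bdd}
Let $\epsilon\le\epsilon_0$ and $M>0$. If $P\ge\epsilon^{1/4}\,\Unif[-M,M]$, then
\[
\comp(\epsilon,P,d)\ge\tfrac1{48}R(\epsilon,M).
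\]
In particular, $\comp(\epsilon,\Pbdd M,d)\ge\frac1{48}R(\epsilon,M)$.
\end{theorem}
\begin{proof}
Suppose that $Q\in\calP_m$ and $d(f_Q,f_P)\le\epsilon$. Then $\TV(f_P,f_Q)\le\sqrt{\epsilon/c}$. By \eqref{eq:lb} with $a=\sqrt L$ and the definition of $\epsilon_0$,
\[
\epsilon^{1/4}\Big(1+\frac{\sqrt L}M\Big)^{-6m}\le\Big(\frac2{\sqrt c}+4\Big)\epsilon^{1/2}\le\epsilon^{3/8}.
\]
Taking logarithms gives $6m\log(1+\sqrt L/M)\ge L/8$. Together with $m\ge1$, this proves the first claim. For the second, take $P=\Unif[-M,M]$.
\end{proof}

\subsection{Distribution families under tail conditions}
\begin{theorem}\label{thm:lb-tail}
For $\epsilon\le\epsilon_0$ and all $\alpha,\beta>0$, we have $\comp(\epsilon,\calP_\alpha(\beta),d)\gtrsim_\alpha R(\epsilon,\beta L^{1/\alpha})$.
\end{theorem}
\begin{proof}
Let $M=\beta(L/4)^{1/\alpha}$ and $P=(1-\epsilon^{1/4})\delta_0+\epsilon^{1/4}\,\Unif[-M,M]$. Then
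\[
\int e^{(|\theta|/\beta)^\alpha}dP(\theta)\le1+\epsilon^{1/4}e^{L/4}=2,
\]
so $P\in\calP_\alpha(\beta)$. Apply Theorem~\ref{thm:lb-bdd}, and note that $R(\epsilon,M)\ge4^{-1/\alpha}R(\epsilon,\beta L^{1/\alpha})$ by \eqref{eq:scale}.
\end{proof}

\section{Applications and extensions}\label{sec:app}
The main theorems do not depend on this section.

\subsection{Gaussian mixing distributions}
The case relevant to constellation design is $P=N(0,\sigma^2)$ \cite{WV10}. Here \cite{MWY25} obtains the order $\sigma L$ for $1\lesssim\sigma\le\epsilon^{-c_1}$. We get the order for every $\sigma$.

\begin{corollary}
For $\epsilon\le\epsilon_0$ and all $\sigma>0$,
\[
\comp(\epsilon,N(0,\sigma^2),d)\asymp\frac{\log\frac1\epsilon}{\log(1+\frac1\sigma)}\vee1.
\]
\end{corollary}
\begin{proof}
The right side is $R(\epsilon,\sigma\sqrt L)$. Since $N(0,\sigma^2)\in\calP_2(2\sigma)$, the upper bound follows from Theorem~\ref{thm:tail} and \eqref{eq:scale}. For the lower bound, let $M=\sigma\sqrt{L/2}$. Bounding the density on $[-M,M]$ below by its value at $M$ gives
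\[
N(0,\sigma^2)\ge\sqrt{L/\pi}\;\epsilon^{1/4}\,\Unif[-M,M].
\]
As $L\ge8\log4>\pi$, Theorem~\ref{thm:lb-bdd} and \eqref{eq:scale} apply.
\end{proof}

\subsection{Mixing distributions under moment constraints}
Let $\mathcal M_\alpha(\beta)=\{P:\int|\theta|^\alpha dP\le\beta^\alpha\}$ and $r=m/\beta$. When $r$ and $\beta$ are large enough, \cite[Section 5.3]{MWY25} places $\appr(m,\mathcal M_\alpha(\beta),\TV)$ between the orders $r^{-\alpha}/(m\log r)$ and $r^{-\alpha}(\log r)^{\alpha/2}$. Proposition~\ref{prop:lb} reduces this polynomial gap to a logarithmic one.

\begin{corollary}
If $r=m/\beta$ exceeds a constant depending only on $\alpha$, then
\[
\appr(m,\mathcal M_\alpha(\beta),\TV)\gtrsim_\alpha r^{-\alpha}(\log r)^{-\alpha/2}.
\]
\end{corollary}
\begin{proof}
Take $a=2\sqrt{\alpha\log r}$, $M=am$ and $w=(\beta/M)^\alpha=(ar)^{-\alpha}$. For large $r$ we have $w\le1$, and $P=(1-w)\delta_0+w\,\Unif[-M,M]$ lies in $\mathcal M_\alpha(\beta)$. Since $(1+1/m)^{-6m}\ge e^{-6}$, inequality \eqref{eq:lb} gives
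\[
2\,\TV(f_P,f_Q)\ge e^{-6}(ar)^{-\alpha}-4r^{-2\alpha}
\]
for all $Q\in\calP_m$. For large $r$, the subtracted term is at most half of the first.
\end{proof}

\appendix
\section{Proofs of main theorems}\label{app:main}
\begin{proof}[Proof of Theorems~\ref{thm:bdd} and~\ref{thm:tail}]
\emph{Upper bounds.} Fix $\lambda\ge1$ with $2^{\lambda-1}\ge c'$. Then $c'\epsilon^\lambda\le\epsilon$, so $\comp(\epsilon,\calP,d)\le\comp(\epsilon^\lambda,\calP,\chi^2)$ for every family $\calP$. Apply Theorems~\ref{thm:ub-bdd} and~\ref{thm:ub-tail} with $\epsilon^\lambda$ in place of $\epsilon$. By \eqref{eq:scale}, this substitution increases the two rates by factors of at most $\lambda$ and $\lambda^{1+1/\alpha}$, respectively. No condition on $M$ or $\beta$ is used.

\emph{Lower bounds.} For $\epsilon\le\epsilon_0$ these are Theorems~\ref{thm:lb-bdd} and~\ref{thm:lb-tail}. For $\epsilon_0<\epsilon\le\frac12$, we have $\log2\le L\le\log\frac1{\epsilon_0}$, and by hypothesis $M$ (respectively $\beta$) is at most $\epsilon_0^{-1/2}$. Hence $R(\epsilon,M)\lesssim1$ (respectively $R(\epsilon,\beta L^{1/\alpha})\lesssim_\alpha1$), and the bound $\comp\ge1$ suffices.
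\end{proof}

\end{document}
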